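# WHICH SOLUTIONS OF A MULTIVALUED QUASI VARIATIONAL INEQUALITY CAN AN ITERATIVE ALGORITHM REACH?

Claude

*Autonomous unpublished manuscript*

*Under the contraction hypotheses of Noor, Noor, Khan and Ghiura, a multivalued extended general quasi variational inequality may have many solutions, and their projection algorithm leaves a selection to be made at every step. We ask which solutions can be obtained from one fixed starting point. If the multivalued perturbation has compact convex values, then every solution is the limit of some run. The same holds for compact values of reach at least $r$, provided that $\lambda\xi R\le r$, where $\lambda$ is the relaxation parameter, $\xi$ the Lipschitz constant of the perturbation and $R$ the largest initial residual. Here $r$ cannot be replaced by $cr$ with an absolute constant $c>1$. Without positive reach, a two-valued operator in the plane can hide a solution for every $\lambda$. The result also fails for closed bounded convex values in infinite dimensions, and its convex case implies Brouwer's theorem. Corresponding results are obtained for the Wiener-Hopf algorithms.*

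**Keywords:** Quasi variational inequalities; Multivalued contractions; Iterative methods; Sets of positive reach; Wiener-Hopf equations.

**MSC2010:** 49J40, 47H04, 47H10.

## 1. Introduction

Variational inequalities go back to Stampacchia [16], and quasi variational inequalities to Bensoussan and Lions [1]. Noor [10] considered quasi variational inequalities with two multivalued operators $T$ and $V$, and solved them by combining projections with the selection argument of Nadler [9]. Noor, Noor, Khan and Ghiura [11] extended this approach to multivalued extended general quasi variational inequalities. Their algorithms compute $u_{n+1}$ and then accept any $y_{n+1}\in V(u_{n+1})$ whose distance from $y_n$ is at most the Hausdorff distance between $V(u_{n+1})$ and $V(u_n)$. Thus one starting point gives rise to many runs.

The convergence proof in [11] first fixes a solution and then estimates the distance from the iterates to it. However, the solution need not be unique, as a constant operator $V$ already shows. The estimate requires $y_n$ to be close to the chosen solution, whereas the algorithm only makes it close to $y_{n-1}$. This suggests a question. *Given a starting point $u_0$ and a solution, can the selections, including the initial ones, be made within the rules of the algorithm so that the iterates converge to that solution?*

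Earlier results lead to some solution, which is not specified in advance. This is the case for Nadler's theorem [9], the weakly Picard operators of Rus, Petruşel and Sîntămărian [14], the convergence theorems of Reich and Zaslavski [12], and the search problem recently classified by Vlatakis-Gkaragkounis and Xiong [17]. The fixed point set as a whole was studied by Ricceri [13] and by Górniewicz, Marano and Ślosarski [5], who gave conditions under which it is an absolute retract. If the selection rule is ignored, a prescribed solution is easily reached by always selecting a point nearest to it. With the rule in force, we know of no earlier answer, even for the inclusion $u\in V(u)$.

In this paper, we answer the question affirmatively for compact convex values. We also do so for compact values of uniformly positive reach when the relaxation parameter is small. So this parameter, which only slows down the estimate in [11], can decide whether a solution is found. The proof runs the catching-up scheme of Moreau [8] backward from the solution, runs the algorithm forward from $u_0$, and matches the two by Schauder's theorem. Fixed point arguments were combined with catching-up, for an initial value problem, by Kunze and Monteiro Marques [6].

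Section 2 contains the formulation and the basic lemmas. In section 3, we prove the existence of a run with a prescribed limit for an abstract scheme. In section 4, we apply this to the projection algorithm and show what happens when the hypotheses are weakened. Section 5 treats the Wiener-Hopf algorithms.

## 2. Formulation and Basic Results

Let $H$ be a real Hilbert space, $C(H)$ the family of its nonempty compact subsets, and $M(\cdot,\cdot)$ the Hausdorff distance. Let $T,V:H\to C(H)$, $h_1,h_2:H\to H$, $N:H\times H\to H$ and $\rho>0$. For each $u\in H$, let $\Omega(u)$ be a nonempty closed convex set, with projection $P_{\Omega(u)}$. We seek $u\in H$, $w\in T(u)$ and $y\in V(u)$ such that $h_2(u)\in\Omega(u)$ and

$$\langle \rho N(w,y)+h_2(u)-h_1(u),\,h_1(v)-h_2(u)\rangle\ge0,\quad\forall v\in H:\ h_1(v)\in\Omega(u). \tag{1}$$

In [11], the requirement $h_1(u)\in\Omega(u)$ is also listed, but the fixed point formulation used there does not enforce it. We omit it. This can only enlarge the set of solutions to be reached, and the requirement holds in all our examples.

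The following hypotheses are those of [11, Theorem 3.1], with $\nu=0$ allowed.

**Assumption 2.1.**

(i) *$N$ is Lipschitz continuous in its first and second arguments with constants $\beta$ and $\eta$, and there is $\alpha>0$ such that*
$$\langle N(w,y)-N(w',y),u-u'\rangle\ge\alpha\|u-u'\|^2$$
*for all $u,u',y\in H$, $w\in T(u)$ and $w'\in T(u')$.*

(ii) *$T$ and $V$ are M-Lipschitz, that is, Lipschitz continuous with respect to $M$, with constants $\mu>0$ and $\xi>0$.*

(iii) *For $i=1,2$, the operator $h_i$ is strongly monotone with constant $\sigma_i$ and Lipschitz continuous with constant $\delta_i$.*

(iv) *$\|P_{\Omega(u)}[z]-P_{\Omega(u')}[z]\|\le\nu\|u-u'\|$ for all $u,u',z\in H$.*

(v) *With $k_i=\sqrt{1-2\sigma_i+\delta_i^2}$ and $t(\rho)=\sqrt{1-2\rho\alpha+\rho^2\beta^2\mu^2}$,*
$$\theta=\nu+k_1+k_2+t(\rho)+\rho\eta\xi<1. \tag{2}$$

**Example 2.1.** Take $h_1=h_2=I$, $T(u)=\{u\}$, $N(w,y)=w-y$, $\Omega(u)=H$ and $\rho=1$. Then (1) says that $u=w=y$ and

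$$u\in V(u). \tag{3}$$

If $V$ is M-Lipschitz with constant $\xi<1$, then Assumption 2.1 holds with $\theta=\xi$. For constant $V$, the solution set is the value of $V$, which may be any nonempty compact set.

The next notion is due to Federer [3].

**Definition 2.1.** *Let $0<r\le\infty$. A set $A\in C(H)$ has reach at least $r$ if every $x\in H$ with $d(x,A)<r$ has exactly one nearest point in $A$. We denote this point by $P_A[x]$.*

Compact convex sets have infinite reach. Finite sets and compact $C^2$ submanifolds of $\mathbb R^d$ have positive reach.

The following observation is known, see Liu and Li [7].

**Lemma 2.1.** *Under Assumption 2.1, the vector $N(w,y)$ is the same for all $w\in T(u)$.*

*Proof.* Let $w,w'\in T(u)$ and $e=N(w,y)-N(w',y)$. For $s>0$, choose $w_s\in T(u+se)$ with $\|w_s-w'\|\le\mu s\|e\|$. By (i), $\langle N(w_s,y)-N(w,y),e\rangle\ge0$. Letting $s\to0$ gives $-\|e\|^2\ge0$. □

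We may therefore define, using any $w\in T(u)$,

$$J(u,y)=h_1(u)-\rho N(w,y),\qquad G(u,y)=u-h_2(u)+P_{\Omega(u)}[J(u,y)].$$

**Lemma 2.2** (compare [11]). *Under Assumption 2.1, a triple $(u,w,y)$ solves* (1) *if and only if $w\in T(u)$, $y\in V(u)$ and $u=G(u,y)$. Moreover,*

$$\|J(u,y)-J(u',y')\|\le(k_1+t(\rho))\|u-u'\|+\rho\eta\|y-y'\|, \tag{4}$$

$$\|G(u,y)-G(u',y')\|\le(\theta-\rho\eta\xi)\|u-u'\|+\rho\eta\|y-y'\|. \tag{5}$$

*Proof.* Expanding the square shows that $I-h_i$ is Lipschitz continuous with constant $k_i<1$. Hence $h_i$ is bijective, and the test points $h_1(v)$ in (1) fill $\Omega(u)$. The first assertion is then the variational characterization of the projection.

Choose $w\in T(u)$ and $w'\in T(u')$ with $\|w-w'\|\le\mu\|u-u'\|$. Expanding the square again gives
$$\|u-u'-\rho(N(w,y)-N(w',y))\|\le t(\rho)\|u-u'\|,$$
and (4) follows. Estimate (5) follows from (4), hypothesis (iv) and the nonexpansiveness of projections. □

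**Lemma 2.3.** *Let $V:H\to C(H)$ be M-Lipschitz.*

(a) *If $u^j\to u$ and $y^j\in V(u^j)$, then a subsequence of $\{y^j\}$ converges to a point of $V(u)$.*

(b) *If all values of $V$ have reach at least $r$, then $(u,x)\mapsto P_{V(u)}[x]$ is continuous on the set where $d(x,V(u))<r$.*

*Proof.* Part (a) holds because $d(y^j,V(u))\to0$ and $V(u)$ is compact. For (b), let $(u^j,x^j)\to(u,x)$. By (a), every subsequence of $P_{V(u^j)}[x^j]$ has a further subsequence converging to a point of $V(u)$. This point is at distance $\lim d(x^j,V(u^j))=d(x,V(u))$ from $x$, so it is $P_{V(u)}[x]$. □

## 3. Existence Theory

In this section, we prove that runs with a prescribed limit exist. To cover all the algorithms at once, let $V:H\to C(H)$ be M-Lipschitz with constant $\xi$, and let $\Gamma:H\times H\to H$ satisfy

$$\|\Gamma(u,y)-\Gamma(u',y')\|\le a\|u-u'\|+b\|y-y'\|,\qquad q=a+b\xi<1. \tag{6}$$

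**Definition 3.1.** *A run from $u_0$ is a sequence $\{(u_n,y_n)\}_{n\ge0}$ such that $y_n\in V(u_n)$ and*

$$u_{n+1}=\Gamma(u_n,y_n),\qquad\|y_{n+1}-y_n\|\le M(V(u_{n+1}),V(u_n)). \tag{7}$$

*A pair $(u^*,y^*)$ is stationary if $y^*\in V(u^*)$ and $u^*=\Gamma(u^*,y^*)$.*

Runs exist, since $y_{n+1}$ can be taken nearest to $y_n$. We fix $u_0$ and denote the length of the longest possible first step by
$$S=\max_{y\in V(u_0)}\|\Gamma(u_0,y)-u_0\|.$$
The first lemma is Nadler's argument [9].

**Lemma 3.1.** *Every run from $u_0$ satisfies $\|u_{n+1}-u_n\|\le q^n\|u_1-u_0\|\le Sq^n$. It converges to a stationary pair $(u^*,y^*)$, and*

$$\|u_n-u^*\|\le\frac{Sq^n}{1-q},\qquad\|y_n-y^*\|\le\frac{\xi Sq^n}{1-q}. \tag{8}$$

*Proof.* By (7), $\|y_{n+1}-y_n\|\le\xi\|u_{n+1}-u_n\|$. Hence (6) gives $\|u_{n+2}-u_{n+1}\|\le q\|u_{n+1}-u_n\|$. Summation yields convergence and (8). The limit is stationary by the continuity of $\Gamma$ and $V$. □

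We now prescribe the limit, first over finitely many steps.

**Lemma 3.2.** *Let all values of $V$ have reach at least $r$, let $\xi S<r$, and let $(u^*,y^*)$ be stationary. For each $m\ge1$, there are points $u_1,\dots,u_m$ and $y_n\in V(u_n)$, $0\le n\le m$, which satisfy* (7) *for $n<m$ and* (8) *for $n\le m$.*

*Proof.* Put $K_0=\{u_0\}$, and let $K_{n+1}$ be the closed convex hull of
$$\{\Gamma(u,y):u\in K_n,\ y\in V(u)\}.$$
The closed convex hull of a compact subset of $H$ is compact. So, by induction and Lemma 2.3(a), every $K_n$ is compact. Consider the set of paths

$$X=\{(v_0,\dots,v_m)\in K_0\times\dots\times K_m:\ \|v_{n+1}-v_n\|\le Sq^n\ \text{ for }0\le n<m\}.$$

It is compact and convex. By Lemma 3.1, it contains the initial segment of every run, so it is nonempty.

We first construct a continuous mapping $f:K_m\to H$ such that

$$f(v)\in V(v),\qquad\|f(v)-y^*\|\le\xi\|v-u^*\|. \tag{9}$$

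Choose an integer $l\ge1$ with $\xi\|v-u^*\|/l<r$ for all $v\in K_m$. Put $v^j=u^*+\frac jl(v-u^*)$ and
$$x^0=y^*,\qquad x^j=P_{V(v^j)}[x^{j-1}],\quad j=1,\dots,l.$$
Since $x^{j-1}\in V(v^{j-1})$, its distance from $V(v^j)$ is at most $\xi\|v-u^*\|/l<r$. Thus the projections are defined, and $f(v)=x^l$ satisfies (9). It is continuous by Lemma 2.3(b).

Given a path $v\in X$, we now make the selections backward:

$$y_m=f(v_m),\qquad y_n=P_{V(v_n)}[y_{n+1}],\quad n=m-1,\dots,0. \tag{10}$$

These projections are defined, because $y_{n+1}\in V(v_{n+1})$ and hence

$$d(y_{n+1},V(v_n))\le M(V(v_{n+1}),V(v_n))\le\xi Sq^n<r. \tag{11}$$

The left side of (11) equals $\|y_{n+1}-y_n\|$. So the backward selections obey the selection rule in (7). They depend continuously on $v$, by Lemma 2.3(b).

Define the continuous mapping
$$\Phi(v)=\big(u_0,\ \Gamma(v_0,y_0),\ \dots,\ \Gamma(v_{m-1},y_{m-1})\big).$$
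Its components lie in $K_0,\dots,K_m$. Since $v_0=u_0$, we have $\|\Gamma(v_0,y_0)-u_0\|\le S$. By (6) and (11),

$$\|\Gamma(v_{n+1},y_{n+1})-\Gamma(v_n,y_n)\|\le(a+b\xi)Sq^n=Sq^{n+1},\quad0\le n<m. \tag{12}$$

Therefore $\Phi(X)\subset X$. By Schauder's theorem, $\Phi$ has a fixed point $(u_0,\dots,u_m)$. Together with its selections (10), this path satisfies (7) for $n<m$.

It remains to locate its end. By (12) with $n=m-1$, and then by (6) and (9),

$$\|u_m-u^*\|\le\|u_m-\Gamma(u_m,y_m)\|+\|\Gamma(u_m,y_m)-\Gamma(u^*,y^*)\|\le Sq^m+q\|u_m-u^*\|.$$

Together with (9), this gives (8) for $n=m$. Adding the bounds $\|u_{j+1}-u_j\|\le Sq^j$ and $\|y_{j+1}-y_j\|\le\xi Sq^j$ for $n\le j<m$ gives (8) for all $n\le m$. □

**Theorem 3.1.** *Let $V:H\to C(H)$ be M-Lipschitz with constant $\xi$, and let* (6) *hold. Suppose that all values of $V$ have reach at least $r\in(0,\infty]$ and that $\xi S\le r$. Then the limits of the runs from $u_0$ are exactly the stationary pairs.*

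*Proof.* By Lemma 3.1, we only need to reach a given stationary pair $(u^*,y^*)$. For $m\ge1$, put $c_m=m/(m+1)$ and
$$\Gamma_m(u,y)=(1-c_m)u+c_m\Gamma(u,y).$$
This mapping has the same stationary pairs as $\Gamma$. Its constants are $q_m=1-c_m(1-q)$ and $S_m=c_mS$. Thus $\xi S_m<r$ and $S_m/(1-q_m)=S/(1-q)$. Apply Lemma 3.2 to $\Gamma_m$, and call the resulting points $(u_n^m,y_n^m)$, $0\le n\le m$.

Along a subsequence, $y_0^m$ converges to some $y_0\in V(u_0)$. Then $u_1^m\to u_1=\Gamma(u_0,y_0)$. By Lemma 2.3(a), $y_1^m\to y_1\in V(u_1)$ along a further subsequence, and so on. A diagonal subsequence gives limits $(u_n,y_n)$ for all $n$. Since $c_m\to1$ and $q_m\to q$, these limits satisfy (7) and (8). Hence they form a run converging to $(u^*,y^*)$. □

The selections from $T$ will need no geometric hypothesis, because they do not affect the iterates.

**Lemma 3.3.** *Let $T:H\to C(H)$ be M-Lipschitz with constant $\mu$. Suppose that $\sum\|u_{n+1}-u_n\|<\infty$, $u_n\to u^*$ and $w^*\in T(u^*)$. Then there are $w_n\in T(u_n)$ with $w_n\to w^*$ and $\|w_{n+1}-w_n\|\le M(T(u_{n+1}),T(u_n))$.*

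*Proof.* For each $m$, let $w_m^m$ be a point of $T(u_m)$ nearest to $w^*$. For $n=m-1,\dots,0$, let $w_n^m$ be a point of $T(u_n)$ nearest to $w_{n+1}^m$. These points obey the required rule, and
$$\|w_n^m-w^*\|\le\mu\sum_{j\ge n}\|u_{j+1}-u_j\|.$$
Since every $T(u_n)$ is compact, a diagonal subsequence gives the result. □

## 4. Iterative Methods

In this section, we apply Theorem 3.1 to Algorithm 4.1 of [11]. We allow $\lambda=1$ and an arbitrary starting point.

**Algorithm 4.1.** *Given $u_0\in H$ and $0<\lambda\le1$, choose $w_0\in T(u_0)$ and $y_0\in V(u_0)$. For $n=0,1,2,\dots$, compute*

$$u_{n+1}=(1-\lambda)u_n+\lambda\{u_n-h_2(u_n)+P_{\Omega(u_n)}[h_1(u_n)-\rho N(w_n,y_n)]\},$$

*and choose*

$$w_{n+1}\in T(u_{n+1}):\quad\|w_{n+1}-w_n\|\le M(T(u_{n+1}),T(u_n)), \tag{13}$$

$$y_{n+1}\in V(u_{n+1}):\quad\|y_{n+1}-y_n\|\le M(V(u_{n+1}),V(u_n)). \tag{14}$$

We write
$$\theta_1=1-\lambda(1-\theta),\qquad R(u_0)=\max_{y\in V(u_0)}\|G(u_0,y)-u_0\|.$$
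The residual $R(u_0)$ does not depend on $\lambda$. The following is our main result.

**Theorem 4.1.** *Let Assumption 2.1 hold. Suppose that all values of $V$ have reach at least $r\in(0,\infty]$ and that*

$$\lambda\,\xi\,R(u_0)\le r. \tag{15}$$

*Then the limits of the runs of Algorithm 4.1 from $u_0$ are exactly the solutions $(u^*,w^*,y^*)$ of* (1). *A run with this limit satisfies*

$$\|u_n-u^*\|\le\frac{R(u_0)}{1-\theta}\,\theta_1^n. \tag{16}$$

*In particular, if $V$ has compact convex values, then every solution can be reached from every $u_0$, for every $\lambda\in(0,1]$.*

*Proof.* Put $\Gamma(u,y)=(1-\lambda)u+\lambda G(u,y)$. By (5), condition (6) holds with $b=\lambda\rho\eta$ and $q=\theta_1$. Also $S=\lambda R(u_0)$. By Lemma 2.1, the pairs $(u_n,y_n)$ produced by the algorithm are the runs of Definition 3.1, however the $w_n$ are chosen.

Lemma 3.1 and (13) show that every run converges and that (16) holds. The limit solves (1), by Lemma 2.2. Conversely, if $(u^*,w^*,y^*)$ solves (1), then $(u^*,y^*)$ is stationary. Theorem 3.1 provides $(u_n,y_n)$, and Lemma 3.3 provides $w_n$. □

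**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, let $U_n$ be the set of all possible iterates $u_n$ from $u_0$. Let $U$ be the set of first components of solutions of* (1). *Then*
$$M(U_n,U)\le\frac{R(u_0)}{1-\theta}\,\theta_1^n.$$

**Remark 4.1.** If $\theta+\rho\eta\xi<1$, then (16) can be expressed through the initial error, as intended in [11]. For a run with limit $(u^*,w^*,y^*)$, put $e=\|G(u_0,y_0)-u_0\|$. Summing the steps gives $\|u_n-u^*\|\le\theta_1^ne/(1-\theta)$ and $\|y_0-y^*\|\le\xi e/(1-\theta)$. By (5), $e\le2\|u_0-u^*\|+\rho\eta\|y_0-y^*\|$. Hence
$$\|u_n-u^*\|\le\frac{2\,\theta_1^n}{1-\theta-\rho\eta\xi}\,\|u_0-u^*\|.$$

The run in Theorem 4.1 depends on the target. For convex values, random selection can approach every solution without knowing it.

**Corollary 4.2.** *Let Assumption 2.1 hold, and let $V$ have convex values. Suppose that each $y_n$ is chosen at random among the admissible points. Suppose also that, conditionally on the past, it falls with positive probability in every open ball containing an admissible point. Then, for every solution $(u^*,w^*,y^*)$, the limit of $(u_n,y_n)$ lies in any given neighbourhood of $(u^*,y^*)$ with positive probability.*

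*Proof.* For $y\in V(u)$, put $v=\Gamma(u,y)$ and
$$A(u,y)=\{x\in V(v):\|x-y\|\le M(V(v),V(u))\}.$$
We claim that $A$ is lower semicontinuous on the graph of $V$. Let $(u^j,y^j)\to(u,y)$ in this graph, and let $v^j=\Gamma(u^j,y^j)$, $x\in A(u,y)$ and $p=P_{V(v)}[y]$.

If $x=p$, then the points $P_{V(v^j)}[y^j]\in A(u^j,y^j)$ converge to $x$. If $x\ne p$, then every point $x'\ne x$ of the segment $[p,x]$ satisfies $\|x'-y\|<M(V(v),V(u))$. So the points $P_{V(v^j)}[x']$, which converge to $x'$, belong to $A(u^j,y^j)$ for large $j$. Letting $x'\to x$ proves the claim.

Take a run $(\bar u_n,\bar y_n)$ converging to $(u^*,y^*)$. By the claim and induction on $n$, the random pair $(u_n,y_n)$ lies in any given neighbourhood of $(\bar u_n,\bar y_n)$ with positive probability. The uniform bound (8) completes the proof. □

We now examine the hypotheses of Theorem 4.1. All the examples concern problem (3), for which the iteration is
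$$u_{n+1}=(1-\lambda)u_n+\lambda y_n.$$
The first one shows that the whole tolerance in (14) is needed.

**Example 4.1.** Let $H=\mathbb R$, $0<\xi<1$, $V(u)=[0,\xi\max\{u+1,0\}]$ and $u_0=-1$. The solution set is $[0,\xi/(1-\xi)]$. Fix $0\le c<1$, and tighten (14) to
$$|y_{n+1}-y_n|\le\max\{d(y_n,V(u_{n+1})),\ cM(V(u_{n+1}),V(u_n))\}.$$
If $y_{n+1}>y_n$, then $y_n\in V(u_{n+1})$, so the increase is at most $c\xi|u_{n+1}-u_n|$. Now $y_0=0$, and $\sum|u_{n+1}-u_n|\le1/(1-\xi)$ by Lemma 3.1. So no limit exceeds $c\xi/(1-\xi)$. In particular, nearest point selection ($c=0$) finds only the solution $0$.

Next we consider the constant in (15).

**Theorem 4.2.** *Let $m\ge2$ be an integer, and let $0<\xi<1$ and $0<\lambda\le1$ satisfy $\lambda\xi<\pi/m$. Put $r=\sin(\pi/m)$, and let $c>\pi/(mr)$. Then there are an M-Lipschitz operator $V$ on the plane with constant $\xi$, whose values have $m$ points and reach at least $r$, and a point $u_0$ with $\lambda\xi R(u_0)<cr$, such that some solution of* (3) *is not the limit of any run from $u_0$.*

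*Proof.* Identify the plane with $\mathbb C$. Let $u_0=-\Lambda$, where $\Lambda>0$, and
$$f_j(u)=\exp\Big(i\xi|u-u_0|+\frac{2\pi ij}m\Big),\qquad V(u)=\{f_j(u):j\in\mathbb Z/m\mathbb Z\}.$$
Distinct points of $V(u)$ are at least $2r$ apart, so the reach is at least $r$. Each $f_j$ is a contraction with constant $\xi$. The fixed points of the $f_j$ are $m$ distinct solutions of (3). Also $R(u_0)=\Lambda+1$.

Choose $\Lambda$ slightly larger than $\pi/(m\lambda\xi)-1>0$. By continuity, we can arrange that
$$\frac\pi m<\lambda\xi R(u_0)<\min\Big\{cr,\ \frac{2\pi}m,\ \frac{\pi}{m\theta_1}\Big\},\qquad\lambda\xi\,|f_j(u_0)-u_0|<\frac\pi m\quad(j\ne0).$$

In step $n$, the regular polygon $V(u_n)$ turns through the angle
$$\Delta_n=\xi(|u_{n+1}-u_0|-|u_n-u_0|).$$
By symmetry, every vertex of either polygon is at the same distance from the other polygon. Thus (14) admits only the vertices nearest to $y_n$. Let $y_n=f_j(u_n)$. Then $y_{n+1}=f_j(u_{n+1})$ if $|\Delta_n|<\pi/m$, and $y_{n+1}=f_{j-1}(u_{n+1})$ if $\pi/m<\Delta_n<2\pi/m$.

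Now $\Delta_0=\lambda\xi|y_0-u_0|$. Hence the first step preserves every index $j\ne0$ and changes the index $0$ to $-1$. For $n\ge1$, Lemma 3.1 gives $|\Delta_n|\le\lambda\xi R(u_0)\theta_1^n<\pi/m$, so the index does not change again. No run converges to the fixed point of $f_0$. □

Since $(\pi/m)/\sin(\pi/m)\to1$, the right side of (15) cannot be multiplied by any absolute constant greater than $1$. If the reach is not bounded away from zero, then relaxation may not help at all.

**Theorem 4.3.** *For every $0<\xi<1$, there are an M-Lipschitz operator $V$ on the plane with constant $\xi$ and at most two points in each value, a point $u_0$, and a solution of* (3) *which is not the limit of any run from $u_0$, for any $\lambda\in(0,1]$.*

*Proof.* We use a two-valued square root. Such Lipschitz mappings, which do not split into branches, are well known, see for example [4]. For $u=1+se^{i\varphi}\in\mathbb C$, $s\ge0$, put
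$$V(u)=\{\pm i\xi se^{i\varphi/2}\}.$$
For sets of this form,

$$M(\{\pm x\},\{\pm x'\})=\min\{|x-x'|,\ |x+x'|\}. \tag{17}$$

The angles of two points can be chosen with $|\varphi-\varphi'|\le\pi$. Then $|se^{i\varphi/2}-s'e^{i\varphi'/2}|\le|se^{i\varphi}-s'e^{i\varphi'}|$, so $V$ is M-Lipschitz with constant $\xi$. Taking $\varphi=\pi$ shows that $u^*=\xi/(1+\xi)>0$ solves (3).

Let $u_0=2$, so that $y_0=\pm i\xi$. Since $V$ commutes with complex conjugation, it suffices to consider $y_0=i\xi$. For $s>0$ and $0\le\varphi<\pi$, put $g(u)=i\xi se^{i\varphi/2}$. Then $\operatorname{Im}g(u)>0$ and $\operatorname{Re}g(u)\le0$. Any two values of $g$ make an acute angle.

Suppose that $u_n$ is in the domain of $g$ and $y_n=g(u_n)$, as is the case for $n=0$. Then $\operatorname{Im}u_{n+1}>0$, so $u_{n+1}$ is also in this domain. Moreover,
$$|g(u_{n+1})-g(u_n)|<|g(u_{n+1})+g(u_n)|.$$
By (14) and (17), $y_{n+1}=g(u_{n+1})$. Therefore $\operatorname{Re}y_n\le0$ for all $n$, and the limit is not $u^*$. □

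It is natural to ask whether the convex case of Theorem 4.1 has an elementary metric proof, at least for small $\xi$. The next result shows that the choice of $y_0$ can encode an arbitrary Lipschitz fixed point problem on a ball. For closed bounded convex values, runs still exist and converge to solutions, by the proof of Lemma 3.1.

**Theorem 4.4.** *Let $0<\xi<1$ and $0<\lambda\le1$. Let $B$ be the closed unit ball of a real Hilbert space $E$, and let $\psi:B\to B$ be Lipschitz continuous. On $H=\mathbb R\times E$, there are an M-Lipschitz operator $V$ with constant $\xi$ and nonempty closed bounded convex values, a point $u_0$ with $V(u_0)=\{\Lambda\}\times2B$ for some $\Lambda>0$, and a solution $u^*$ of* (3), *with the following properties.*

(a) *There is a run from $u_0$ with $y_0=(\Lambda,x)$ and limit $u^*$ if and only if $x$ is a fixed point of $\psi$.*

(b) *If $\inf_{x\in B}\|x-\psi(x)\|>0$, then some neighbourhood of $u^*$ contains no limit of a run from $u_0$.*

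*Proof.* Extend $\psi$ to $E$ as $\psi\circ P_B$. This changes neither its fixed points nor the infimum in (b). Let $L\ge1$ be a Lipschitz constant of $\psi$, and put $\varepsilon=\lambda\xi/(2L)$ and $D=3/\varepsilon$.

For $0\le s\le\varepsilon$ and $z\in B$, let $Z(s,z)$ be the convex hull of the base $\{0\}\times2B$ and the apex $(-s,z)$. This cone is closed and bounded. We claim that

$$M(Z(s,z),Z(s',z'))\le|s-s'|+\varepsilon\|z-z'\|. \tag{18}$$

The bases coincide, so it suffices to estimate the distance from each apex to the other cone. Changing $s$ moves the apex by $|s-s'|$. To change $z$, put $\delta=\|z-z'\|$. If $\delta\ge1$, then $(-s,z)$ is within $\varepsilon\delta$ of the base. If $0<\delta<1$, then $z=(1-\delta)z'+\delta z''$, where $z''=z'+(z-z')/\delta\in2B$. Hence $(-(1-\delta)s,z)\in Z(s,z')$, and this point is within $\varepsilon\delta$ of $(-s,z)$. This proves (18).

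For $\Lambda>D$, put
$$t_0=\Lambda^2,\qquad t_1=(1-\lambda)t_0+\lambda\Lambda,\qquad t_2=(1-\lambda)t_1+\lambda D.$$
Then $t_0-t_1=\lambda(\Lambda^2-\Lambda)$, $t_1-t_2\ge\lambda(\Lambda-D)$ and $t_2>0$. Let $\tau,s,\chi$ be the continuous functions which are affine on $[t_2,t_1]$ and on $[t_1,t_0]$, and which satisfy
$$(\tau,s,\chi)(t)=\begin{cases}(0,\varepsilon,0),&t\le t_2,\\(D,\varepsilon,1),&t=t_1,\\(\Lambda,0,1),&t\ge t_0.\end{cases}$$
Their Lipschitz constants tend to zero as $\Lambda\to\infty$. Fix $\Lambda$ so that $\operatorname{Lip}\tau+\operatorname{Lip}s+\varepsilon\operatorname{Lip}\chi\le\xi/2$, and define
$$V(t,x)=(\tau(t),0)+Z\big(s(t),\ \chi(t)\psi(x/\lambda)\big).$$
By (18),
$$M(V(t,x),V(t',x'))\le\frac\xi2|t-t'|+\frac{\varepsilon L}\lambda\|x-x'\|\le\xi\|(t,x)-(t',x')\|.$$
Let $u_0=(t_0,0)$ and $u^*=(-\varepsilon,0)$. Then $V(u_0)=\{\Lambda\}\times2B$, and $u^*\in Z(\varepsilon,0)=V(u^*)$.

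Consider a run with $y_0=(\Lambda,x)$, and put $z=\psi(x)$. Then $u_1=(t_1,\lambda x)$, and $V(u_1)=(D,0)+Z(\varepsilon,z)$ has the apex $p=(D-\varepsilon,z)$. The first coordinate of $y_1$ is at most $D$, so that of $u_2$ is at most $t_2$. By induction, the first coordinate of $u_n$ is at most $t_2$ for all $n\ge2$. Thus $V(u_n)=Z(\varepsilon,0)$ and $y_n=y_2$ for $n\ge2$. The limit of the run is $y_2$.

The set $V(u_1)$ lies in $[D-\varepsilon,D]\times2B$, and it contains $p$ and $\{D\}\times2B$. Therefore

$$M_0:=M(V(u_1),V(u_0))=\Lambda-D+\varepsilon,\qquad\|p-y_0\|^2=M_0^2+\|x-\psi(x)\|^2. \tag{19}$$

For a point $v=(D,\zeta)$ of the base of $V(u_1)$,
$$\langle u^*-p,v-p\rangle=-D\varepsilon-\langle z,\zeta-z\rangle\le-3+3=0.$$
By convexity, $\langle u^*-p,v-p\rangle\le0$ on all of $V(u_1)$. With $M_1=\|u^*-p\|=\sqrt{D^2+\|z\|^2}$, this gives

$$\|v-u^*\|^2\ge M_1^2+\|v-p\|^2,\quad v\in V(u_1). \tag{20}$$

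The bases of $V(u_1)$ and $V(u_2)$ differ by a translation of length $D\le M_1$, and their apexes are $M_1$ apart. Together with (20), this shows that $M(V(u_2),V(u_1))=M_1$.

If $x=\psi(x)$, then $y_1=p$ and $y_2=u^*$ are admissible. Conversely, if $y_2=u^*$, then (14) and (20) force $y_1=p$. Then (14) and (19) force $x=\psi(x)$. This proves (a).

More generally, if $\|y_2-u^*\|\le\delta$, the same inequalities give
$$\|y_1-p\|^2\le2(D+1)\delta+\delta^2,\qquad\|x-\psi(x)\|^2\le2M_0\|y_1-p\|+\|y_1-p\|^2.$$
Under the hypothesis of (b), this is impossible for small $\delta$. □

**Remark 4.2.** If $E$ is finite-dimensional, then the values of $V$ are compact. Theorems 4.1 and 4.4(a) then give a fixed point of every Lipschitz self-mapping of $B$, and uniform approximation extends this to continuous mappings. Thus the convex case of Theorem 4.1, for any one pair $\xi,\lambda$, implies Brouwer's theorem.

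If $E$ is infinite-dimensional, then there is a Lipschitz mapping $\psi:B\to B$ with $\inf\|x-\psi(x)\|>0$, by a theorem of Benyamini and Sternfeld [2]. By Theorem 4.4(b), "compact convex" in Theorem 4.1 cannot be replaced by "closed bounded convex", however small $\xi$ is.

## 5. Wiener-Hopf Equations Technique

In this section, we treat the algorithms which are derived in [11] from an implicit form of the Wiener-Hopf equations of Shi [15].

Let Assumption 2.1 hold. For fixed $z$, the mapping $u\mapsto u-h_2(u)+P_{\Omega(u)}[z]$ is a contraction with constant $\nu+k_2$, and it is nonexpansive in $z$. Hence the equation $h_2(u)=P_{\Omega(u)}[z]$ has a unique solution $u=\Pi(z)$, and $\Pi$ is Lipschitz continuous with constant
$$\ell=(1-\nu-k_2)^{-1}.$$

**Algorithm 5.1.** *Given $z_0\in H$ and $0<\lambda\le1$, compute*
$$u_n=\Pi(z_n),\qquad z_{n+1}=(1-\lambda)z_n+\lambda\{h_1(u_n)-\rho N(w_n,y_n)\},\quad n=0,1,2,\dots,$$
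*where $w_n\in T(u_n)$ and $y_n\in V(u_n)$ are chosen subject to* (13) *and* (14).

This scheme has two special cases of interest.

I. For $\lambda=1$, it is Algorithm 5.1 of [11].

II. For $\rho\ge1$ and $\lambda=1/\rho$, it is Algorithm 5.4 of [11], whose convergence is not analyzed there. Indeed, the update in that algorithm is
$$z_{n+1}=h_1(u_n)-N(w_n,y_n)+(1-\rho^{-1})Q_{\Omega(u_n)}[z_n],$$
where $Q_{\Omega(u)}=I-h_1h_2^{-1}P_{\Omega(u)}$, so that $Q_{\Omega(u_n)}[z_n]=z_n-h_1(u_n)$.

**Theorem 5.1.** *Under Assumption 2.1, every run $(u_n,w_n,y_n)$ of Algorithm 5.1 converges to a solution of* (1). *Suppose, in addition, that all values of $V$ have reach at least $r\in(0,\infty]$ and that*

$$\lambda\,\xi\,\ell\max_{y\in V(u_0)}\|J(u_0,y)-z_0\|\le r. \tag{21}$$

*Then every solution of* (1) *is the limit of a run from $z_0$. For compact convex values, this holds for all $z_0\in H$ and $\lambda\in(0,1]$.*

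*Proof.* We apply section 3 to
$$\Gamma(z,y)=(1-\lambda)z+\lambda J(\Pi(z),y)$$
and to the operator $V\circ\Pi$, which is M-Lipschitz with constant $\xi\ell$. By (4) and (2), condition (6) holds with
$$q=1-\lambda+\lambda\ell\,(k_1+t(\rho)+\rho\eta\xi)<1.$$

If $(z,y)$ is stationary and $u=\Pi(z)$, then $z=J(u,y)$ and hence $u=G(u,y)$. Conversely, let $y\in V(u)$ and $u=G(u,y)$, and put $z=J(u,y)$. Then $\Pi(z)=u$, and $(z,y)$ is stationary.

The first assertion now follows from Lemmas 3.1 and 2.2 and rule (13). Condition (21) is the step condition of Theorem 3.1 for the present data. That theorem and Lemma 3.3 give the second assertion. □

For problem (3), we have $\Pi=I$ and $J(u,y)=y$, so Algorithms 4.1 and 5.1 coincide. Consequently, Example 4.1 and Theorems 4.2–4.4 also apply to Algorithm 5.1.

## 6. Conclusion

Under the hypotheses of [11], the projection and Wiener-Hopf algorithms considered here can produce the entire solution set from a single starting point when $V$ has compact convex values. The same is true for compact values of uniformly positive reach when the relaxation parameter is small enough. The conclusion can fail if the selection rule is tightened, if the step condition is relaxed by a constant factor, or if positive reach or compactness is dropped.

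Two quantitative questions are not settled here. For fixed $\lambda$ and $\xi$, Theorems 4.1 and 4.2 place the best constant in (15) between $1$ and $\pi/2$ and show that it tends to $1$ as $\lambda\xi\to0$, but they do not determine it. We also do not know whether, for convex values, some run always satisfies an estimate of the type in Remark 4.1 when $\theta+\rho\eta\xi\ge1$.
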